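# The minimal quantum conditional relative entropy and quantitative local thermodynamic stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional relative entropy has several inequivalent quantum versions. Among the non-negative ones that obey a chain rule there is a smallest, $F_A$. For a Gibbs reference state, it measures the free energy gained by changing a state in the region $A$ while keeping its marginal outside $A$. Its vanishing is the local thermodynamic stability condition of Araki and Sewell.

For bounded few-body interactions of bounded degree, at every temperature, we prove that approximate stability at single sites is equivalent to an approximate KMS condition, with power-law bounds independent of the volume. In particular, single-site stability already implies the KMS condition for finite-range interactions on an infinite lattice. For chains and commuting Hamiltonians at every temperature, and for general Hamiltonians at high temperature, we prove that $\sum_x F_x$ is comparable to the sum of the usual conditional relative entropies. Combining our estimates with two recent results, we bound the excess free energy of every state by a constant times the sum of its single-site gains, for chains at every temperature and for finite-range qubit lattices at high temperature. In these two cases, every non-negative conditional relative entropy with a chain rule factorizes.

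## 1. Introduction

A Gibbs state minimizes the free energy. It is natural to ask whether this minimum can be recognized one site at a time. If little free energy can be gained by modifying a state at any single site, how close is the state to equilibrium?

For classical spins, the answer is a factorization of the relative entropy. If the Gibbs measure $\sigma$ satisfies a suitable mixing condition, then

$$D(\rho\|\sigma)\le C\sum_x D_x(\rho\|\sigma)\tag{1}$$

with $C$ independent of the volume [10, 12, 15]. In units of the temperature, the left side is the excess free energy of $\rho$, and the conditional relative entropy $D_x$ is the free energy gained by resampling the site $x$.

Capel, Lucia and Pérez-García [8] proposed the quantum definition $D_A(\rho\|\sigma)=D(\rho\|\sigma)-D(\rho_{A^c}\|\sigma_{A^c})$. They proved (1) for product $\sigma$ and deduced a log-Sobolev constant for the heat-bath dynamics. The work that followed is surveyed in [21]. For non-commuting chains, Capel, Pérez-García and Scandi [9] obtained such a constant up to a logarithm of the volume, and Gao, Guo and Wang [17] then proved (1). Chen, Ding and Lu [13] proved uniform log-Sobolev inequalities for chains and for lattices at high temperature.

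However, $D_A$ does not keep the thermodynamic meaning of its classical counterpart. It depends on the whole Hamiltonian through $\sigma_{A^c}$, and in general no modification of $\rho$ in $A$ gains that much free energy. Problem 4 of [8] asks for a better definition, and for axioms from which quasi-factorization follows. The quantity that does keep the meaning is

$$F_A(\rho\|\sigma)=D(\rho\|\sigma)-\min\{D(\tau\|\sigma):\ \tau\text{ a state with }\tau_{A^c}=\rho_{A^c}\}.\tag{2}$$

In infinite volume, its vanishing for *all* finite $A$ is called local thermodynamic stability. By theorems of Araki and Sewell [4, 24], that condition is equivalent to the KMS condition.

One has $F_A\le D_A$, and $F_A$ can vanish when $D_A$ does not, so (1) gives no lower bound on it. In fact, $F_A$ vanishes on every Gibbs state whose Hamiltonian differs from the given one by an operator outside $A$, however large, non-local or non-commuting that operator is.

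The aim of this paper is to show that the single-site quantities $F_x$ nevertheless control equilibrium. We consider bounded few-body interactions of bounded degree. All constants are independent of the volume.

1. **At every temperature**, smallness of $F_y$ near a site is equivalent, up to powers, to an approximate KMS condition there (Theorem 4). For finite-range lattice interactions, single sites therefore suffice in the Araki–Sewell theorem (Corollary 5).
2. **For chains and commuting Hamiltonians at every temperature, and for general Hamiltonians at high temperature**, $\sum_xD_x\le C\sum_xF_x$ (Theorem 7). No mixing assumption is used.
3. **For chains at every temperature, and for finite-range qubit lattices at high temperature**,
$$D(\rho\|\sigma)\le C\sum_xF_x(\rho\|\sigma)$$
(Theorem 9). This strengthens (1) as far as a change of definition can, since $F_x$ is the smallest non-negative conditional relative entropy with a chain rule.

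The first two results use only standard tools. The third combines our estimates with [17] and [13].

The proofs compare the modular group of $\rho$ with the physical dynamics. The minimizer in (2) satisfies the Heisenberg equation exactly at one site, but different sites have different minimizers. We transfer all these equations to $\rho$ and solve the resulting hierarchy. The main difficulty is that modular groups are unstable under small changes of the state.

Section 2 fixes notation and collects locality estimates. Section 3 characterizes $F_A$ axiomatically. Section 4 treats the KMS condition and Section 5 the quasi-factorization. Section 6 derives log-Sobolev and transport inequalities, and Section 7 lists open problems.

## 2. Preliminaries

### 2.1. Notation

Let $\Lambda$ be a finite set of sites, each with Hilbert space $\mathbb C^d$. Let $H=\sum_Xh_X$, where $h_X$ is Hermitian and supported on $X$, $\|h_X\|\le1$, $|X|\le k$, and each site lies in at most $g$ of the sets $X$. Two sites are adjacent if they lie in a common $X$. We write $\operatorname{dist}$ for the graph distance and $\mathcal N(x)$ for the ball of radius one around $x$.

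We allow a finite-dimensional reference system $R$, possibly trivial. For $\beta>0$, put $\sigma_\Lambda=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$ and $\sigma=\sigma_\Lambda\otimes 1_R/\dim R$. The marginal $\rho_{A^c}=\operatorname{tr}_A\rho$ includes $R$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Unless stated otherwise, constants depend only on $d,k,g,\beta$, and $C$ may change from line to line.

Let $\mathcal U_x$ be the set of the $d^2$ Weyl unitaries at $x$, which we call *letters*. It contains the identity and is closed under products and adjoints up to phases. The average
$$E_x(Y)=d^{-2}\sum_{a\in\mathcal U_x}aYa^*$$
is the normalized partial trace over $x$. A *word* is a product of letters. By orthogonality, an operator $b$ supported on $X$ has an expansion in words with one letter per site of $X$:

$$b=\sum_wc_ww,\qquad \sum_w|c_w|\le d^{|X|}\|b\|.\tag{3}$$

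### 2.2. Modular groups and twisted commutators

For a faithful state $\omega$ and $z\in\mathbb C$, put
$$\theta^\omega_z(b)=\omega^{iz}b\,\omega^{-iz},\qquad \alpha_z=\theta^\sigma_z,\qquad Z^\omega_z=\theta_z^\omega-\alpha_z .$$
We omit the superscript when $\omega=\rho$, and write $\Omega=\rho^{1/2}$.

The group $\alpha$ is the physical dynamics with rescaled time, and its generator is $\delta(b)=-i\beta[H,b]$. For $a\in\mathcal U_x$, (3) gives

$$\delta(a)=\sum_wc_ww,\qquad\sum_w|c_w|\le J:=2\beta gd^k,\tag{4}$$

where the words have at most $k$ letters, all in $\mathcal N(x)$.

The KMS condition says that the modular group coincides with the dynamics. We measure its violation at $x$ by $\|Z_t(a)\Omega\|_2$ for $a\in\mathcal U_x$.

Put $b^\sharp=\sigma^{-1/2}b\,\sigma^{1/2}$ and $T_\xi(b)=b\xi-\xi b^\sharp$. For $\xi=\Omega$, these twisted commutators appear in Dirichlet forms of Gibbs samplers [13] and in the approximate detailed balance condition of [6]. Direct computation gives

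$$T_\xi(bb')=b\,T_\xi(b')+T_\xi(b)\,b'^\sharp,\tag{5}$$

$$\omega^{1/2}Z^\omega_{t+i/2}(b)=Z^\omega_t(b)\,\omega^{1/2}+T_{\omega^{1/2}}(\alpha_tb).\tag{6}$$

Integrals without limits are over $\mathbb R$. For $r>0$ we use

$$\frac{\sqrt r}{1+r}=\frac12\int\frac{r^{it}\,dt}{\cosh\pi t},\qquad \frac1{1+r}=\frac12-\frac12\int\frac{\sin(t\log r)}{\sinh\pi t}\,dt.\tag{7}$$

The centred Gaussian density of variance $s^2$ is denoted by $\gamma_s$. It satisfies $|\gamma_s(t-i/2)|=e^{1/(8s^2)}\gamma_s(t)$.

### 2.3. Three classes of Gibbs states

Section 5 concerns the following classes.

- **Chains:** $\Lambda$ is an interval of $\mathbb Z$, each $X$ lies within $k$ consecutive sites, and $\beta$ is arbitrary.
- **Commuting Hamiltonians:** the $h_X$ commute, and $\beta$ is arbitrary.
- **High temperature:** $\beta\le\beta_0(d,k,g)$, with $\beta_0$ fixed in the next proof.

Given an operator $\xi$, put $q_x(t)=\max_{a\in\mathcal U_x}\|T_\xi(\alpha_ta)\|_2$.

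**Lemma 1.** *In each of these classes there are constants $K\ge1$ and $C$ such that*

- (R1) *$\|a^\sharp\|\le K$ for every letter $a$;*
- (R2) *$\|q(t)\|_{\ell^2(\Lambda)}\le Ce^{|t|}\|q(0)\|_{\ell^2(\Lambda)}$ for every $\xi$ and every real $t$.*

*Proof.* We first record two consequences of (R1) alone. Since $(\alpha_ta)^\sharp=\alpha_t(a^\sharp)$, (5) gives

$$\|T_\xi(\alpha_t(a_1\cdots a_l))\|_2\le K^l\sum_j\|T_\xi(\alpha_ta_j)\|_2.\tag{8}$$

With $J'=JkK^k$ and $a\in\mathcal U_x$, it follows from (4) that

$$\|T_\xi(\alpha_ta-a)\|_2\le J'\Big|\int_0^t\max_{y\in\mathcal N(x)}q_y(s)\,ds\Big|.\tag{9}$$

*High temperature.* Counting nested commutators gives $\|\mathrm{ad}_H^n(a)\|\le(2gk)^nn!$. So (R1) holds with $K=2$ if $\beta gk\le1/2$. Choose $\beta_0$ so that also $J'\sqrt{gk+1}\le1$. Then (9) and Grönwall's inequality give (R2).

*Commuting Hamiltonians.* Only the terms containing $x$ contribute to $\alpha_z(a)$. Thus $K=e^{\beta g}$ works, and $\alpha_ta$ is supported on $\mathcal N(x)$. Apply (3), and (8) at time zero.

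*Chains.* Araki's estimate [3, 23] states that $\|e^{sH}be^{-sH}\|\le C\|b\|$ for $|s|\le\beta/2$ and $b$ supported on $k$ consecutive sites. This gives (R1).

Let $I_r=[x-r,x+r]\cap\Lambda$ and $Q_r=\sum_{y\in I_r}q_y(0)$. Put $H_r=\sum_{X\subset I_r}h_X$, $U(t)=e^{-it\beta H_r}$ and $a_r=U(t)aU(-t)$. Let $H'$ be $H$ without the terms that cross the boundary of $I_r$. The operator $\Phi(s)=e^{-sH'}e^{sH}$ solves $\Phi'=\Phi\, e^{-sH}(H-H')e^{sH}$, so $\|\Phi(\pm\beta/2)\|\le C$. Since $U(t)$ commutes with $H'$,
$$\|U(t)^\sharp\|=\|\Phi(\beta/2)^*\,U(t)\,\Phi(-\beta/2)\|\le C.$$
Together with (5), Duhamel's formula
$$T_\xi(U(t))=-i\beta\int_0^tU(s)\,T_\xi(H_r)\,U(t-s)^\sharp\,ds$$
now gives $\|T_\xi(a_r)\|_2\le C(1+|t|)Q_r$.

The Lieb–Robinson bound [20] for finite-range interactions holds with any prescribed spatial decay rate. Hence $\|a_r-a_{r-1}\|\le Ce^{v|t|}(ed^2K^2)^{-r}$ for some constant $v$. By (3) and (8), $\|T_\xi(a_r-a_{r-1})\|_2\le Ce^{v|t|-r}Q_r$. Telescope from $r=\lceil v|t|\rceil$, and note that $Q_r$, as a function of $x$, has $\ell^2$ norm at most $(2r+1)\|q(0)\|_{\ell^2}$. We obtain $\|q(t)\|_{\ell^2}\le C(1+|t|)^2\|q(0)\|_{\ell^2}$. ∎

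## 3. Conditional relative entropy

The axioms in [8] describe the behaviour under channels and tensor products. We start instead from the chain rule. In the next definition and in Theorem 2, $\sigma$ is any faithful state.

**Definition.** A *conditional relative entropy with a chain rule* in $A$ is a function $\mathcal C_A(\rho\|\sigma)$ of two faithful states with the following properties.

1. **Non-negativity.** $\mathcal C_A\ge0$ and $\mathcal C_A(\sigma\|\sigma)=0$.
2. **Chain rule.** $D(\rho\|\sigma)-\mathcal C_A(\rho\|\sigma)$ depends on $\rho$ only through $\rho_{A^c}$.

We call it *local* if it also satisfies the following.

3. **Locality.** $\mathcal C_A(\rho\|\sigma)=\mathcal C_A(\rho\|\sigma')$ whenever $\log\sigma'-\log\sigma$ acts trivially on $A$.

Locality means that only the interactions touching $A$ matter. The classical conditional relative entropy has all three properties, and $D_A$ has the first two.

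### 3.1. A formula for the minimal conditional relative entropy

By strict convexity, the minimizer in (2) is unique. We denote it by $\pi_A\rho$. It is a quantum information projection, and the second identity in (10) is the Pythagorean identity familiar from [14].

**Theorem 2.** *$F_A$ is the smallest conditional relative entropy with a chain rule, and the only local one. For faithful $\rho$, the state $\tau=\pi_A\rho$ is faithful, and*

$$\log\tau=\log\sigma+1_A\otimes W\ \text{ for some }W,\qquad F_A(\rho\|\sigma)=D(\rho\|\tau).\tag{10}$$

*Proof.* If $\tau$ were singular, $D((1-s)\tau+s\rho\|\sigma)$ would have derivative $-\infty$ at $s=0$. So $\tau$ is faithful. Stationarity makes $\log\tau-\log\sigma$ orthogonal to the kernel of $\operatorname{tr}_A$, which is the first identity. The second follows because $\operatorname{tr}[(\rho-\tau)(1_A\otimes W)]=0$.

Properties 1 and 2 are clear for $F_A$. Property 3 holds because replacing $\sigma$ by $\sigma'$ changes $D(\cdot\|\sigma)$ by a constant on the states with a given marginal. Finally, any $\mathcal C_A$ with a chain rule satisfies

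$$\mathcal C_A(\rho\|\sigma)=F_A(\rho\|\sigma)+\mathcal C_A(\tau\|\sigma).\tag{11}$$

The last term is non-negative. If $\mathcal C_A$ is local, it equals $\mathcal C_A(\tau\|\tau)=0$. ∎

*Remark.* By compactness, the minimum in (2) is lower semicontinuous in $\rho$, so $F_A$ is upper semicontinuous. It therefore suffices to prove Theorems 7 and 9 for faithful $\rho$.

From now on $\sigma$ is the Gibbs state of Section 2, and $F_x$ stands for $F_x(\rho\|\sigma)$.

**Lemma 3.** *Let $\rho$ be faithful, $\tau=\pi_x\rho$ and $a\in\mathcal U_x$. Then*

$$\theta^\tau_t(a)=a+\int_0^t\theta_s^\tau(\delta a)\,ds,\tag{12}$$

$$\|\tau^{1/2+it}-\rho^{1/2+it}\|_2\le|1+2it|\sqrt{F_x}.\tag{13}$$

*Moreover, for $\omega\in\{\rho,\tau\}$ and every operator $Y$,*

$$\omega\le\sum_{b\in\mathcal U_x}b\rho b^*,\qquad \|(Y-E_xY)\omega^{1/2}\|_2\le2d\max_{a\in\mathcal U_x}\|[a,Y]\Omega\|_2.\tag{14}$$

*Proof.* By (10), $i[\log\tau,a]=\delta(a)$, which gives (12).

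For $t=0$, (13) follows from $2-2\operatorname{tr}\rho^{1/2}\tau^{1/2}\le-2\log\operatorname{tr}\rho^{1/2}\tau^{1/2}\le D(\rho\|\tau)$. The function $u\mapsto u^{1+2it}$ is $|1+2it|$-Lipschitz on $(0,\infty)$, hence also on positive matrices in the Hilbert–Schmidt norm. This gives (13) for all $t$.

The first part of (14) is $\omega\le d^2E_x\omega=d^2E_x\rho$. For the second, combine it with $Y-E_xY=d^{-2}\sum_aa^*[a,Y]$ and $[a,Y]b=[ab,Y]-a[b,Y]$. ∎

### 3.2. Comparison of definitions

If $\sigma=\sigma_A\otimes\sigma_{A^c}$, then $\pi_A\rho=\sigma_A\otimes\rho_{A^c}$ and $F_A=D_A$. The two also agree when $\rho$ and $\sigma$ are diagonal in a common product basis.

There is no bound $D_A\le CF_A$, even for a classical Hamiltonian. With Pauli matrices $\mathsf X,\mathsf Z$, take $\sigma\propto e^{\mathsf Z\otimes \mathsf Z}$ and $\rho\propto e^{\mathsf Z\otimes \mathsf Z+1\otimes \mathsf X}$, and let $A$ be the first qubit. Then $F_A=0$ by locality, whereas $D(\rho\|\sigma)\approx0.28$ and $D(\rho_{A^c}\|\sigma_{A^c})\approx0.21$. A bound on $D_x$ must therefore use $F_y$ at other sites.

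## 4. Local stability and the KMS condition

In this section, $H$ is any Hamiltonian as in Section 2.1 and $\beta$ is arbitrary.

**Theorem 4.** *There are constants $C,p>0$ such that the following holds for every faithful $\rho$, every site $x$ and every $0<\varepsilon\le1$.*

(a) *If $F_y\le\varepsilon^2$ whenever $\operatorname{dist}(x,y)\le\log(1/\varepsilon)$, then*
$$\|Z_t(a)\Omega\|_2\le Ce^{C|t|}\varepsilon^p\qquad(a\in\mathcal U_x,\ t\in\mathbb R).$$

(b) *If $\|Z_t(a)\Omega\|_2\le\varepsilon$ for all $a\in\mathcal U_x$ and $|t|\le1$, then $F_x\le C\varepsilon^{1/7}$.*

### 4.1. From stability to the KMS condition

Fix $x$. Let $B_m$ be the ball of radius $m$ around $x$, and put $f_m=\max_{y\in B_m}\sqrt{F_y}$. Let $\mathcal V_m$ be the set of unit vectors
$$\theta_{t_m}(a_m)\cdots\theta_{t_1}(a_1)\,\Omega,\qquad t_j\in\mathbb R,\quad a_j\text{ a letter in }B_j,$$
with $\mathcal V_0=\{\Omega\}$. These sets increase with $m$. For $M\ge1$, define
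$$\nu(v,M)=\min_{\|b\|\le M}\|v-\Omega b\|_2,\qquad \nu_m(M)=\sup_{v\in\mathcal V_m}\nu(v,M).$$
Finally, put
$$e_m(t)=\sup\{\|Z_t(a)v\|_2:\ a\text{ a letter in }B_m,\ v\in\mathcal V_m\}\le2 .$$

The proof of (a) has three steps. The first shows that the modular groups of $\rho$ and $\pi_y\rho$ can be exchanged on vectors for which $\nu$ is small.

**Step 1.** *For $\tau=\pi_y\rho$, every unitary $w$ and every $v$,*

$$\|(\theta^\tau_t(w)-\theta_t(w))v\|_2\le4(1+|t|)M\sqrt{F_y}+2\nu(v,M)+2\nu(\theta_t(w)v,M).\tag{15}$$

*Proof.* We have $(\tau^{it}-\rho^{it})\Omega=\tau^{it}(\Omega-\tau^{1/2})+\tau^{1/2+it}-\rho^{1/2+it}$. By (13), its norm is at most $2(1+|t|)\sqrt{F_y}$. Therefore
$$\|(\tau^{it}-\rho^{it})v\|_2\le2(1+|t|)M\sqrt{F_y}+2\nu(v,M).$$
Apply this to both terms of
$$\theta^\tau_t(w)-\theta_t(w)=\tau^{it}w(\tau^{-it}-\rho^{-it})-\tau^{it}(\tau^{-it}-\rho^{-it})\theta_t(w).\qquad∎$$

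**Step 2.** *With $C$ independent of $m,n,M$,*

$$e_m(t)\le C(1+|t|)^2\big(Mf_m+\nu_{m+k}(M)\big)+Jk\Big|\int_0^te_{m+k}(s)\,ds\Big|,\tag{16}$$

$$e_m(t)\le Ce^{C|t|}\big(Mf_{m+nk}+\nu_{m+nk}(M)\big)+\frac{(Jk|t|)^n}{n!}\sup_{|s|\le|t|}e_{m+nk}(s).\tag{17}$$

*Proof.* Let $a$ be a letter at $y\in B_m$, let $\tau=\pi_y\rho$, and let $v\in\mathcal V_m$. By (12),
$$Z_t(a)=(\theta_t-\theta^\tau_t)(a)+\int_0^t(\theta^\tau_s-\theta_s)(\delta a)\,ds+\int_0^tZ_s(\delta a)\,ds.$$
Apply this to $v$ and expand $\delta a$ by (4). For each word $w$ that appears, $\theta_s(w)v\in\mathcal V_{m+k}$. So (15) bounds the first two terms. For the third, use

$$Z_s(a_1\cdots a_l)=\sum_j\alpha_s(a_1\cdots a_{j-1})\,Z_s(a_j)\,\theta_s(a_{j+1}\cdots a_l).\tag{18}$$

This proves (16), and $n$ iterations give (17). ∎

It remains to bound $\nu_m$. For $\rho=\sigma$, this would follow from the exponential tails of the energy transferred by a local operator [2]. Here $\log\rho$ need not be local, so we derive the tails from the single-site equations (12).

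**Step 3.** *There is a constant $\kappa\in(0,1/2]$ such that, if $0<\varepsilon\le1$ and $f_r\le\varepsilon$, then*

$$\nu_m(\varepsilon^{-1/2})\le C4^m\big(\varepsilon^{\kappa/4}+4^{-r}\big)\qquad\text{for all }m.\tag{19}$$

*Proof.* Put $\kappa=\min\{1/2,\,1/(18\cdot4^kJ)\}$, $M=\varepsilon^{-1/2}$ and $\chi(u)=(1+(u/\varepsilon)^\kappa)^{-1}$. Let $\Delta_\omega Y=\omega Y\omega^{-1}$, a positive operator on Hilbert–Schmidt space. Define the seminorm
$$N^\omega(b)=\|\chi(\Delta_\omega)(b\,\omega^{1/2})\|_2\le\|b\,\omega^{1/2}\|_2 .$$
We prove three estimates for $\|b\|\le1$ and $\tau=\pi_y\rho$ with $y\in B_r$.

*(i) $\nu(b\Omega,M)\le2N^\rho(b)$.* By (7),
$$b\Omega=(1+\Delta_\rho/\varepsilon)^{-1}(b\Omega)+\Omega\cdot\frac M2\int\frac{\varepsilon^{-it}\theta_t(b)}{\cosh\pi t}\,dt .$$
The last factor has norm at most $M/2$, and $(1+u/\varepsilon)^{-1}\le2\chi(u)$.

*(ii) $|N^\rho(b)-N^\tau(b)|\le C\varepsilon^{\kappa/4}$.* Let
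$$G(z)=\operatorname{tr}[b^*\rho^zb\rho^{1-z}]-\operatorname{tr}[b^*\tau^zb\tau^{1-z}].$$
Then $|G(it)|\le2$, and (13) gives $|G(0)|\le2\varepsilon$ and $|G(1/2+it)|\le2|1+2it|\varepsilon$. The three-lines theorem, applied to $G(z)/(1+z)$, gives $|G(\kappa/2+it)|\le C(1+|t|)\varepsilon^\kappa$.

The function $\lambda\mapsto e^{-\kappa\lambda/2}\big(1-(1+e^{\kappa\lambda})^{-2}\big)$ is a Schwartz function. Hence
$$1-\chi(u)^2=\int\psi(t)\,(u/\varepsilon)^{\kappa/2+it}\,dt$$
for a Schwartz function $\psi$ depending only on $\kappa$. Consequently,
$$|N^\rho(b)^2-N^\tau(b)^2|\le|G(0)|+\varepsilon^{-\kappa/2}\int|\psi(t)\,G(\kappa/2+it)|\,dt\le C\varepsilon^{\kappa/2}.$$

*(iii) For $a\in\mathcal U_y$,*
$$N^\tau(ab)\le2N^\tau(b)+\int\zeta(t)\,N^\tau(\theta^\tau_t(\delta a)\,b)\,dt,\qquad\zeta(t)=\frac1\pi\log\coth\frac{\pi|t|}{2\kappa}.$$
Here $\zeta$ is the kernel of quantum belief propagation [18]. Its Fourier transform is $\tanh(\kappa\lambda/2)/\lambda$, so $\int\zeta=\kappa/2$. By (12), the operator $a'=\tanh(\tfrac\kappa2\,\mathrm{ad}_{\log\tau})(a)$ equals $-i\int\zeta(t)\theta_t^\tau(\delta a)\,dt$. In particular $\|a'\|\le\kappa J/2\le1/2$.

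We have the scalar identity
$$\chi(u)-\chi(u')=-\big[\chi(u)(1-\chi(u'))+(1-\chi(u))\chi(u')\big]\tanh\big(\tfrac\kappa2\log(u/u')\big).$$
Write $\chi=\chi(\Delta_\tau)$, and let $a,a'$ act by left multiplication. In an eigenbasis of $\Delta_\tau$, the identity gives
$$[\chi,a]=-\chi a'(1-\chi)-(1-\chi)a'\chi .$$
Applying this to $b\tau^{1/2}$ yields $N^\tau(ab)\le(1+2\|a'\|)N^\tau(b)+N^\tau(a'b)$, which proves (iii).

Now let $N_m=\sup\{N^\rho(b):b\Omega\in\mathcal V_m\}\le1$, and let $1\le m\le r$. Both $N^\rho$ and $\mathcal V_m$ are invariant under $\theta_t$. So it suffices to consider products $ab$, with $a$ a letter at some $y\in B_m$ and $b\Omega\in\mathcal V_{m-1}$. For a word $w$ in the expansion of $\delta a$, estimates (ii), (15) and (i) give
$$N^\tau(\theta^\tau_t(w)b)\le N^\rho(\theta_t(w)b)+\|(\theta^\tau_t(w)-\theta_t(w))b\Omega\|_2+C\varepsilon^{\kappa/4}\le9N_{m+k}+C(1+|t|)\varepsilon^{\kappa/4}.$$
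By (ii) and (iii), it follows that
$$N_m\le2N_{m-1}+\tfrac92\kappa JN_{m+k}+C\varepsilon^{\kappa/4}\le2N_{m-1}+4^{-k-1}N_{m+k}+C\varepsilon^{\kappa/4}.$$
Also $N_0=\chi(1)\le\varepsilon^\kappa$. Thus $\bar N=\sup_m4^{-m}N_m$ satisfies $\bar N\le\frac34\bar N+C\varepsilon^{\kappa/4}+4^{-r}$. Together with (i), this proves (19). ∎

*Proof of Theorem 4(a).* Take $r=\lfloor\log(1/\varepsilon)\rfloor$, $n=\lfloor\kappa\log(1/\varepsilon)/(16k)\rfloor$ and $M=\varepsilon^{-1/2}$. Then $nk\le r$, $4^{-r}\le4\varepsilon$ and $4^{nk}\le\varepsilon^{-\kappa/8}$. By (17) and (19),
$$e_0(t)\le Ce^{C|t|}\varepsilon^{\kappa/8}+2e^{-n}e^{eJk|t|}.$$
The claim follows with $p=\kappa/(16k)$. ∎

### 4.2. From the KMS condition to stability

*Proof of Theorem 4(b).* Let $\tau=\pi_x\rho$ and $h=\beta\sum_{X\ni x}h_X$. By (10), $\log\tau=W-h$ with $W$ trivial on $x$. In terms of conditional entropies,

$$F_x=\operatorname{tr}[(\rho-\tau)h]-S(x|x^c)_\rho+S(x|x^c)_\tau\le C.\tag{20}$$

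We will show that $\|\Omega-\tau^{1/2}\|_2^2\le C\varepsilon^{1/3}$. Then $\|\rho-\tau\|_1\le C\varepsilon^{1/6}$, and the claim follows from (20) and the Alicki–Fannes inequality [1].

Let $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ be the eigenpairs of $\rho$ and $\tau$. As in [22], put
$$P_{ij}=\lambda_i|\langle u_i,u_j'\rangle|^2,\qquad Q_{ij}=\lambda'_j|\langle u_i,u_j'\rangle|^2,\qquad L_{ij}=\log(\lambda_i/\lambda_j').$$
We claim that, for all real $t$,

$$\sum(P+Q)|e^{itL}-1|^2\le C(|t|+\varepsilon^2),\qquad\Big|\sum(P-Q)e^{itL}\Big|\le C(\varepsilon+|t|^{3/2}).\tag{21}$$

Both bounds are trivial for $|t|>1$, so let $|t|\le1$.

Since $\sum P|L|\le F_x+2$, we have $\|(\tau^{it}-\rho^{it})\Omega\|_2^2=\sum P|e^{itL}-1|^2\le C|t|$. For $b\in\mathcal U_x$,
$$(\tau^{it}-\rho^{it})b\Omega=\theta_t^\tau(b)(\tau^{it}-\rho^{it})\Omega+(\theta_t^\tau(b)-\theta_t(b))\Omega\rho^{it}.$$
By (12), $\|\theta^\tau_t(b)-\alpha_t(b)\|\le2J|t|$. The hypothesis and the first part of (14) therefore give

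$$\|(\tau^{it}-\rho^{it})\omega^{1/2}\|_2\le C(|t|^{1/2}+\varepsilon),\qquad\omega\in\{\rho,\tau\}.\tag{22}$$

This is the first bound in (21).

For the second, let $Y_t=e^{-itW}e^{ith}\rho^{it}$. For $a\in\mathcal U_x$,
$$[a,Y_t]=e^{-itW}e^{ith}\big(e^{-ith}ae^{ith}-\theta_t(a)\big)\rho^{it}.$$
By Taylor's formula, $\|e^{-ith}ae^{ith}-\alpha_t(a)\|\le Ct^2$. Hence $\|[a,Y_t]\Omega\|_2\le\varepsilon+Ct^2$. Since $\operatorname{tr}[(\rho-\tau)E_xY_t]=0$, (14) gives $|\operatorname{tr}[(\rho-\tau)Y_t]|\le C(\varepsilon+t^2)$.

On the other hand, Duhamel's formula gives
$$Y_t=\tau^{-it}(1+\Gamma_t)\rho^{it},\qquad\Gamma_t=i\int_0^t(h-\theta_s^\tau(h))\,ds+O(t^2),$$
where the error has operator norm at most $C\|h\|^2t^2$. Thus
$$\operatorname{tr}[(\rho-\tau)Y_t]=\sum(P-Q)e^{itL}+\operatorname{tr}[\rho^{it}(\rho-\tau)\tau^{-it}\Gamma_t].$$
By (22), the trace norms of $\rho^{it}\omega\tau^{-it}-\omega$ and of $\tau^{-is}\rho\tau^{is}-\rho$, for $|s|\le|t|$, are at most $C(|t|^{1/2}+\varepsilon)$. Also $\operatorname{tr}[\tau(h-\theta^\tau_s(h))]=0$. The last term is therefore at most $C|t|(|t|^{1/2}+\varepsilon)$ in modulus. This proves (21).

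Integrate (21) against $s^{-1}e^{-t/s}$ on $t>0$, taking imaginary parts in the second bound:
$$\sum\frac{(P+Q)s^2L^2}{1+s^2L^2}\le C(s+\varepsilon^2),\qquad\sum\frac{(P-Q)L}{1+s^2L^2}\le C\Big(\frac\varepsilon s+\sqrt s\Big).$$
Now $(\sqrt P-\sqrt Q)^2\le\min\{P+Q,\,(P-Q)L\}$. Adding the two bounds with $s=\varepsilon^{2/3}$ gives
$$\|\Omega-\tau^{1/2}\|_2^2=\sum(\sqrt P-\sqrt Q)^2\le C\varepsilon^{1/3}.\qquad∎$$

### 4.3. Infinite lattices

Consider a uniformly bounded finite-range interaction on $\mathbb Z^{\mathsf D}$, not necessarily translation invariant. For a state $\omega$ of the quasi-local algebra and a finite $\Lambda\supset\mathcal N(x)$, put
$$\Psi_x^\Lambda(\omega)=\beta\,\omega\Big(\sum_{X\ni x}h_X\Big)-S(\omega_\Lambda)+S(\omega_{\Lambda\setminus x}).$$
By strong subadditivity, this increases with $\Lambda$ to a limit $\Psi_x(\omega)$, the conditional free energy of [4]. Call $\omega$ *stable at $x$* if it minimizes $\Psi_x$ among the states that agree with it outside $x$.

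**Corollary 5.** *For such an interaction and any $\beta>0$, a state that is stable at every single site is a $\beta$-KMS state.*

*Proof.* Adding zero terms, we may assume that nearest neighbours are adjacent. Let $\Lambda$ run through cubes increasing to the lattice, and let $\sigma^\Lambda$ be the Gibbs state of the terms inside $\Lambda$. With $\tau^\Lambda=\pi_x\omega_\Lambda$,
$$F_x(\omega_\Lambda\|\sigma^\Lambda)=\Psi_x^\Lambda(\omega)-\Psi_x^\Lambda(\tau^\Lambda).$$
Along any subsequence on which $\tau^\Lambda$ converges weakly, the limit $\omega'$ agrees with $\omega$ outside $x$. Monotonicity in $\Lambda$ gives $\liminf\Psi_x^\Lambda(\tau^\Lambda)\ge\Psi_x(\omega')\ge\Psi_x(\omega)$. Hence $F_x(\omega_\Lambda\|\sigma^\Lambda)\to0$ for every $x$.

By upper semicontinuity, there are faithful states $\rho=\rho^\Lambda$ with the same property and with $\|\rho^\Lambda-\omega_\Lambda\|_1\to0$. In (17) and (19), let first $\Lambda\uparrow\mathbb Z^{\mathsf D}$, then $r\to\infty$ and $\varepsilon\to0$, and finally $n\to\infty$. This shows that $e_m(t)\to0$ for all $m$ and $t$. By (18), $\|Z_t(b)\Omega\|_2\to0$ for every local $b$.

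Let $b,b'$ be local, and let $f$ have a smooth, compactly supported Fourier transform. Every faithful $\rho$ satisfies
$$\int f(t)\operatorname{tr}[\rho\,b'\theta_t(b)]\,dt=\int f(t-i)\operatorname{tr}[\rho\,\theta_t(b)b']\,dt.$$
By dominated convergence, the same identity holds for $\omega$ and the infinite-volume dynamics $\alpha_t$. This is the KMS condition [7, Proposition 5.3.12]. ∎

## 5. Quasi-factorization of the relative entropy

Both sides of (1) vanish quadratically at $\rho=\sigma$, so a power of $F_x$ cannot be lost. We need a linear form of Theorem 4(a).

### 5.1. A linear estimate

**Theorem 6.** *Assume* (R1), *let $\mu>0$, and put $\varphi_x=\max_ye^{-\mu\operatorname{dist}(x,y)}\sqrt{F_y}$. There is a constant $C=C(d,k,g,\beta,K,\mu)$ such that, for every faithful $\rho$, every $a\in\mathcal U_x$ and $|t|\le1$,*
$$\|T_\Omega(\alpha_ta)\|_2+\|Z_t(a)\Omega\|_2\le C\varphi_x .$$

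In this subsection constants may also depend on $K$ and $\mu$. For non-negative numbers $(u_y)$, write $\langle u\rangle_x=\max_ye^{-\mu\operatorname{dist}(x,y)}u_y$. The triangle inequality gives $\langle\langle u\rangle\rangle=\langle u\rangle$.

Take $\xi=\Omega$ in the definition of $q_x(t)$, and put $\eta_x=\langle q(0)\rangle_x$. We show that every error is at most an arbitrarily small multiple of $\eta_x$ plus a multiple of $\varphi_x$, and then absorb the former. We keep the notation of Section 4.1.

**Step 4.** *For every $m$ and $\epsilon>0$ there is $M=M(m,\epsilon)$ such that*

$$\nu_m(M)\le\epsilon\eta_x+M\varphi_x.\tag{23}$$

*Moreover, there is a constant $M_1\ge1$ such that, with $L=2M_1e^\mu$,*

$$\nu_m(M_1^m)\le L^m(\eta_x+\varphi_x)\qquad\text{for all }m.\tag{24}$$

*Proof.* Let $a$ be a letter at $y\in B_m$ and let $\tau=\pi_y\rho$. Averaging (12) gives
$$a=\int\gamma_s(t)\,\theta_t^\tau(a)\,dt-\int\gamma_s(t)\int_0^t\theta_u^\tau(\delta a)\,du\,dt.$$
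Multiply on the right by $\tau^{1/2}$. In the first term, shift the contour. In the second, use $(\delta a)\tau^{1/2}=\tau^{1/2}(\delta a)^\sharp+T_{\tau^{1/2}}(\delta a)$. We obtain $a\tau^{1/2}=\tau^{1/2}b+v_0$, where
$$b=\int\gamma_s(t-i/2)\,\theta^\tau_t(a)\,dt-\int\gamma_s(t)\int_0^t\theta_u^\tau((\delta a)^\sharp)\,du\,dt$$
and
$$\|b\|\le e^{1/(8s^2)}+sJK^k,\qquad\|v_0\|_2\le s\|T_{\tau^{1/2}}(\delta a)\|_2.$$
By (4), (8) and (13), $\|T_{\tau^{1/2}}(\delta a)\|_2\le Ce^{\mu m}(\eta_x+\varphi_x)$. Replacing $\tau^{1/2}$ by $\Omega$ costs at most $(1+\|b\|)e^{\mu m}\varphi_x$. Choose $s$ small and conjugate by $\rho^{it}$. For each $\epsilon'>0$, this gives $M'\ge1$, independent of $m$, such that

$$\nu(\theta_t(a)\Omega,M')\le e^{\mu m}(\epsilon'\eta_x+M'\varphi_x).\tag{25}$$

If $v=\Omega b+v_0$ and $\theta_t(a)\Omega=\Omega b'+v_0'$, then $\theta_t(a)v=\Omega b'b+v_0'b+\theta_t(a)v_0$. Hence
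$$\nu_m(MM')\le\nu_{m-1}(M)+Me^{\mu m}(\epsilon'\eta_x+M'\varphi_x).$$
Since $\nu_0(M)=0$, (23) follows by induction on $m$: take $M=M(m-1,\epsilon/2)$, then $\epsilon'=\epsilon/(2Me^{\mu m})$, and enlarge the resulting constant. Taking $\epsilon'=1$ at every stage, with $M_1$ the corresponding $M'$, gives (24). ∎

**Step 5.** *There is a constant $L'$ with the following property. For every $\epsilon>0$ there is $C_\epsilon$ such that*

$$e_0(t)\le e^{L'|t|}(\epsilon\eta_x+C_\epsilon\varphi_x)\qquad(t\in\mathbb R).\tag{26}$$

*Proof.* Let $z(t)=\langle u(t)\rangle$, where $u_y(t)=\max_{a\in\mathcal U_y}\|Z_t(a)\Omega\|_2$. Decomposing $v\in\mathcal V_m$ according to (24) gives
$$e_m(t)\le2L^m\big(z_x(t)+\eta_x+\varphi_x\big).$$
Insert this and (24) in (16), with $m=0$ and $M=M_1^k$:
$$u_x(t)\le C(1+|t|)^2(\eta_x+\varphi_x)+C\Big|\int_0^tz_x(s)\,ds\Big|.$$
This holds for every centre $x$. Applying $\langle\cdot\rangle$, we may replace $u_x$ by $z_x$ on the left. Grönwall's inequality gives $z_x(t)\le Ce^{C|t|}(\eta_x+\varphi_x)$, and so $e_m(t)\le CL^me^{C|t|}(\eta_x+\varphi_x)$.

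The last term of (17), for $m=0$, is therefore at most
$$C\,2^{-n}\,e^{(C+2JkL^k)|t|}(\eta_x+\varphi_x).$$
Choose $n$ large, and then choose $M$ by (23) with $m=nk$. The exponential rates do not depend on these choices. ∎

*Proof of Theorem 6.* By (9) and Grönwall's inequality for $\langle q(t)\rangle_x$,

$$\|T_\Omega(\alpha_ta-a)\|_2\le\big(e^{J'e^\mu|t|}-1\big)\eta_x.\tag{27}$$

Integrate (6) against $\gamma_s$ and shift the contour:
$$\int\gamma_s(t)\,T_\Omega(\alpha_ta)\,dt=\int\gamma_s(t-i/2)\,\Omega Z_t(a)\,dt-\int\gamma_s(t)\,Z_t(a)\Omega\,dt.$$
Since $\|\Omega Z_t(a)\|_2=\|Z_t(a^*)\Omega\|_2\le e_0(t)$, we get
$$q_x(0)\le\eta_x\int\gamma_s(t)\big(e^{J'e^\mu|t|}-1\big)\,dt+2e^{1/(8s^2)}\int\gamma_s(t)\,e_0(t)\,dt.$$
First choose $s$ so that the first term is at most $\eta_x/4$. Then choose $\epsilon$ in (26) so that the second is at most $\eta_x/4+C\varphi_x$.

Thus $q_x(0)\le\eta_x/2+C\varphi_x$ for every $x$. Applying $\langle\cdot\rangle$ gives $\eta_x\le2C\varphi_x$. Now (26) and (27) prove the theorem. ∎

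### 5.2. Equivalence of the two conditional relative entropies

**Theorem 7.** *For chains and commuting Hamiltonians at every temperature, and for general Hamiltonians with $\beta\le\beta_0(d,k,g)$, every state $\rho$ on $\Lambda R$ satisfies*
$$\sum_xF_x(\rho\|\sigma)\le\sum_xD_x(\rho\|\sigma)\le C\sum_xF_x(\rho\|\sigma).$$
*The constant is independent of $\Lambda$ and $R$.*

By (11), we have to bound $\sum_xD_x(\pi_x\rho\|\sigma)$. We use the resolvent representation of the relative entropy [11, 19]. Related boundary-integral formulas for the loss of relative entropy appear in [25].

**Lemma 8.** *For a faithful state $\tau$, put*
$$\mathsf A_x(t)=\max_{a\in\mathcal U_x}\|Z^\tau_t(a)\tau^{1/2}\|_2,\qquad\mathsf B_x(t)=\max_{a\in\mathcal U_x}\|T_{\tau^{1/2}}(\alpha_ta)\|_2.$$
*Then*
$$D_x(\tau\|\sigma)\le\frac\pi2\int\Big[\frac{\mathsf A_x(t)^2}{\sinh^2\pi t}+\frac{(\mathsf A_x(t)+\mathsf B_x(t))^2}{\cosh^2\pi t}\Big]dt.$$

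*Proof.* Let $\Delta Y=\sigma Y\tau^{-1}$ and $\mathcal Q_u(Y)=\|\sigma^{1/2}Y\|_2^2+u\|Y\tau^{1/2}\|_2^2$. Then
$$D(\tau\|\sigma)=\int_0^\infty\Big[\langle\tau^{1/2},(\Delta+u)^{-1}\tau^{1/2}\rangle-\frac1{1+u}\Big]du,$$
$$\langle\tau^{1/2},(\Delta+u)^{-1}\tau^{1/2}\rangle=\max_Y\big\{2\operatorname{Re}\operatorname{tr}[\tau Y]-\mathcal Q_u(Y)\big\}.$$
The maximizer is $Y_u=(\Delta+u)^{-1}(1)$, and any other $Y$ falls short of the maximum by $\mathcal Q_u(Y_u-Y)$. The same formulas hold for the marginals on $x^c$, with $Y$ restricted to act trivially on $x$.

Choose $Y=E_xY_u$. The difference $Y_u-E_xY_u$ is the average of $[Y_u,a]a^*$, and also the average of $a^*[a,Y_u]$. Using these in the first and second terms of $\mathcal Q_u$, respectively, gives
$$D_x(\tau\|\sigma)\le d^{-2}\sum_{a\in\mathcal U_x}\int_0^\infty\mathcal Q_u([a,Y_u])\,du.$$
Put $G(z)=[a,\sigma^{iz}\tau^{-iz}]=-\sigma^{iz}Z^\tau_{-z}(a)\tau^{-iz}$. By (7),
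$$u[a,Y_u]=\frac i2\int\frac{u^{-it}G(t)}{\sinh\pi t}\,dt,\qquad\sqrt u\,[a,Y_u]=\frac12\int\frac{u^{-it}G(t+i/2)}{\cosh\pi t}\,dt.$$
The first integral converges because $G(0)=0$. Plancherel's theorem in the variable $\log u$ gives
$$\int_0^\infty\mathcal Q_u([a,Y_u])\,du=\frac\pi2\int\Big[\frac{\|G(t)\tau^{1/2}\|_2^2}{\sinh^2\pi t}+\frac{\|\sigma^{1/2}G(t+i/2)\|_2^2}{\cosh^2\pi t}\Big]dt.$$
The first norm is at most $\mathsf A_x(-t)$. The second equals $\|\tau^{1/2}Z^\tau_{-t+i/2}(a^*)\|_2$, which is at most $\mathsf A_x(-t)+\mathsf B_x(-t)$ by (6). ∎

*Proof of Theorem 7.* The first inequality follows from Theorem 2. For the second, put $\mathcal F=(\sum_xF_x)^{1/2}$ and choose $e^{2\mu}=2gk$. At most $(gk)^r$ sites lie at distance $r$ from a given one, so $\sum_x\varphi_x^2\le2\mathcal F^2$.

Define $\mathsf A_x$ and $\mathsf B_x$ with $\tau=\pi_x\rho$. By (11) and Lemma 8, it is enough to prove

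$$\|\mathsf A(t)\|_{\ell^2}\le C|t|e^{|t|}\mathcal F,\qquad\|\mathsf B(t)\|_{\ell^2}\le Ce^{|t|}\mathcal F.\tag{28}$$

By (13), $\mathsf B_x(t)\le q_x(t)+(1+K)\sqrt{F_x}$. So the second bound follows from (R2) and Theorem 6.

For the first, let $w$ be a word of at most $k$ letters in $\mathcal N(x)$. By (8) and Theorem 6, $\nu(\theta_t(w)\Omega,K^k)\le\|T_\Omega(w)\|_2\le C\varphi_x$. Hence (13) and (15) give

$$\|Z^\tau_t(w)\tau^{1/2}-Z_t(w)\Omega\|_2\le C(1+|t|)\varphi_x.\tag{29}$$

For $|u|\le1$, put $\xi_u=\rho^{1/2-iu}\sigma^{iu}$. For every $b$,

$$Z_u(b)\Omega=\rho^{iu}\,T_{\xi_u}(b)\,\sigma^{-iu}-T_\Omega(\alpha_ub).\tag{30}$$

By Theorem 6, this identity first shows that $\|T_{\xi_u}(a)\|_2\le C\varphi_y$ for $a\in\mathcal U_y$. With (8), it then shows that $\|Z_u(w)\Omega\|_2\le C\varphi_x$. By (12), $Z^\tau_t(a)=\int_0^tZ_u^\tau(\delta a)\,du$ for $a\in\mathcal U_x$. So (29) gives $\mathsf A_x(t)\le C|t|\varphi_x$ for $|t|\le1$.

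For $|t|>1$, write $t=nu$ with $n=\lceil|t|\rceil$. Then
$$Z_t(a)=\sum_{j=0}^{n-1}\theta_{(n-1-j)u}\big(Z_u(\alpha_{ju}a)\big).$$
Since $\|\theta_s(Y)\Omega\|_2=\|Y\Omega\|_2$, (30) gives
$$\|Z_t(a)\Omega\|_2\le\sum_{j=0}^{n-1}\Big(\|T_{\xi_u}(\alpha_{ju}a)\|_2+\|T_\Omega(\alpha_{(j+1)u}a)\|_2\Big).$$
Maximize over $a\in\mathcal U_x$, and apply (R2) to $\xi_u$ and to $\Omega$. The resulting $\ell^2$ norm is at most $Cne^{|t|}\mathcal F$. Together with (29), this proves (28). ∎

### 5.3. Quasi-factorization for the minimal conditional relative entropy

We now use two external results.

**[17, Theorem 3.1].** For chains at any temperature, $D(\rho\|\sigma_\Lambda\otimes\rho_R)\le C\sum_xD_x(\rho\|\sigma)$, with $C$ independent of $\Lambda$ and $R$.

**[13, Theorem 3.2(ii) and Lemma 3.1].** Let $\Lambda$ be a box in $\mathbb Z^{\mathsf D}$, let $d$ be a power of two, let the interaction have finite range, and let $R$ be trivial. For $\beta$ below a threshold independent of $\Lambda$, every faithful $\rho$ satisfies

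$$D(\rho\|\sigma)\le C\sum_{x,\mathsf P}\iint\frac{e^{-(z+1)^2/2}}{\cosh2\pi v}\,\Big\|\int e^{-r^2-izr}\,T_\Omega(\alpha_{-v-r}\mathsf P)\,dr\Big\|_2^2\,dv\,dz.\tag{31}$$

Here $\mathsf P$ runs over the non-identity Pauli matrices at $x$, and $C$ is independent of $\Lambda$. This is their $L^2$ log-Sobolev inequality with the Dirichlet form written out.

**Theorem 9.** *The inequality*
$$\boxed{\,D(\rho\|\sigma_\Lambda\otimes\rho_R)\le C\sum_{x\in\Lambda}F_x(\rho\|\sigma)\,}$$
*holds for every state $\rho$, with $C$ independent of $\Lambda$ and $R$, in the following cases:*

1. *chains at every temperature, with any finite-dimensional reference system;*
2. *finite-range interactions on boxes of $\mathbb Z^{\mathsf D}$, with $d$ a power of two, trivial $R$, and $\beta$ below a threshold independent of $\Lambda$.*

*In case 2, the threshold and $C$ may also depend on $\mathsf D$ and the range. In both cases, for faithful $\rho$, one may replace $F_x$ by any conditional relative entropy with a chain rule.*

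*Proof.* Case 1 follows from the result of [17] and Theorem 7.

In case 2, take $\beta$ below both $\beta_0$ and the threshold of [13]. Expand $\mathsf P$ in letters. By Minkowski's inequality and (R2), the right side of (31) is at most
$$C\int\frac{e^{2|v|}\,dv}{\cosh2\pi v}\ \sum_xq_x(0)^2 .$$
By Theorem 6 with $e^{2\mu}=2gk$, this is at most $C\sum_xF_x$. The last assertion follows from Theorem 2. ∎

## 6. Quantum spin lattices: log-Sobolev inequality

Because $F_x$ is local, Theorem 9 gives a log-Sobolev inequality whose right side contains only single-site commutators. No time evolution, filter function or marginal of $\sigma$ appears in it.

For Hermitian $V$, put $\ell_x(V)=2\min\|V-V'\|$, where the minimum is over Hermitian $V'$ acting trivially on $x$.

**Corollary 10.** *In both cases of Theorem 9, with trivial $R$, the following hold with constants independent of $\Lambda$.*

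(a) *For every faithful $\rho$,*
$$D(\rho\|\sigma)\le C\sum_x\max_{a\in\mathcal U_x}\big\|[a,\log\rho+\beta H]\,\rho^{1/2}\big\|_2^2 .$$

(b) *For every state $\rho$ and every Hermitian $V$,*
$$|\operatorname{tr}[(\rho-\sigma)V]|^2\le C\,D(\rho\|\sigma)\sum_x\ell_x(V)^2.$$

(c) *If $\rho_{j+1}=\pi_{x_j}\rho_j$ for independent uniform sites $x_j$, then*
$$\mathbb E\,D(\rho_j\|\sigma)\le e^{-j/(C|\Lambda|)}D(\rho_0\|\sigma).$$

*Proof.* (a) Put $Y=\log\rho+\beta H$ and $\tau=\pi_x\rho$. By (10),
$$F_x\le D(\rho\|\tau)+D(\tau\|\rho)=\operatorname{tr}[(\rho-\tau)(Y-E_xY)].$$
Write $\rho-\tau=(\Omega-\tau^{1/2})\Omega+\tau^{1/2}(\Omega-\tau^{1/2})$. By (13) and (14), the right side is at most $4d\sqrt{F_x}\max_a\|[a,Y]\Omega\|_2$. So $F_x\le16d^2\max_a\|[a,Y]\Omega\|_2^2$, and Theorem 9 applies.

(b) We use Herbst's argument [5]. Put $\psi(s)=\log\operatorname{tr}e^{\log\sigma+sV}$ and $\ell^2=\sum_x\ell_x(V)^2$. Part (a), applied to $e^{\log\sigma+sV-\psi(s)}$, gives $s\psi'(s)-\psi(s)\le Cs^2\ell^2$. Hence $\psi(s)\le s\operatorname{tr}[\sigma V]+Cs^2\ell^2$. By the variational principle, $s\operatorname{tr}[\rho V]\le\psi(s)+D(\rho\|\sigma)$. Optimize over $s$.

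(c) By definition, $D(\pi_x\rho\|\sigma)=D(\rho\|\sigma)-F_x$. Average over $x$ and iterate. ∎

*Remark.* Part (b) contains the transportation-cost inequality for the quantum Wasserstein distance of [16]. The updates in (c) reduce to the heat-bath updates for classical states. In general they are nonlinear, so (c) concerns descent of the free energy and does not describe a quantum channel.

## 7. Conclusions

The chain rule and locality single out one quantum conditional relative entropy, the local gain of free energy. At every temperature, its single-site values control the KMS condition up to a power. In the three classes of Section 2.3, they are comparable after summation to the conditional relative entropies of [8]. In the two cases of Theorem 9, non-negativity and the chain rule alone imply quasi-factorization, which answers the axiomatic question in Problem 4 of [8] for those Gibbs states.

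Our linear estimates require (R1). They do not cover general non-commuting Hamiltonians at low temperature in two or more dimensions.

**Problem 1.** What is the best exponent in Theorem 4(a) without (R1)?

The induction in Step 4 produces iterated exponentials. The constants in Theorems 6, 7 and 9 are thus independent of the volume but very large.

**Problem 2.** Determine their true dependence on the temperature.

Classically, single-site factorization extends to arbitrary weighted families of regions [10].

**Problem 3.** Does $F_A$ satisfy such a block factorization, with a constant independent of the sizes of the regions?

## References

1. R. Alicki, M. Fannes, *Continuity of quantum conditional information*, J. Phys. A 37 (2004).
2. I. Arad, T. Kuwahara, Z. Landau, *Connecting global and local energy distributions in quantum spin models on a lattice*, J. Stat. Mech. (2016), 033301.
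3. H. Araki, *Gibbs states of a one dimensional quantum lattice*, Commun. Math. Phys. 14 (1969).
4. H. Araki, G. L. Sewell, *KMS conditions and local thermodynamical stability of quantum lattice systems*, Commun. Math. Phys. 52 (1977).
5. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
6. T. Bergamaschi, C.-F. Chen, U. Vazirani, *A structural theory of quantum metastability: Markov properties and area laws*, preprint (2025).
7. O. Bratteli, D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2*, 2nd ed., Springer, 1997.
8. Á. Capel, A. Lucia, D. Pérez-García, *Quantum conditional relative entropy and quasi-factorization of the relative entropy*, arXiv:1804.09525.
9. Á. Capel, D. Pérez-García, M. Scandi, *Modified logarithmic Sobolev inequality for 1D non-commuting Hamiltonians*, arXiv:2610.03683.
10. P. Caputo, D. Parisi, *Block factorization of the relative entropy via spatial mixing*, arXiv:2004.10574.
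11. E. A. Carlen, A. Vershynina, *Recovery map stability for the data processing inequality*, J. Phys. A 53 (2020).
12. F. Cesi, *Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields*, Probab. Theory Relat. Fields 120 (2001).
13. H. Chen, Z. Ding, J. Lu, *Size-independent logarithmic Sobolev inequalities for quantum Gibbs samplers*, arXiv:2610.31571.
14. I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab. 3 (1975).
15. P. Dai Pra, A. M. Paganoni, G. Posta, *Entropy inequalities for unbounded spin systems*, Ann. Probab. 30 (2002).
16. G. De Palma, M. Marvian, D. Trevisan, S. Lloyd, *The quantum Wasserstein distance of order 1*, IEEE Trans. Inf. Theory 67 (2021).
17. L. Gao, J. Guo, S. Wang, *Complete modified logarithmic Sobolev inequalities for one-dimensional quantum spin chain*, arXiv:2610.28600.
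18. M. B. Hastings, *Quantum belief propagation: an algorithm for thermal quantum systems*, Phys. Rev. B 76 (2007).
19. A. Lesniewski, M. B. Ruskai, *Monotone Riemannian metrics and relative entropy on noncommutative probability spaces*, J. Math. Phys. 40 (1999).
20. E. H. Lieb, D. W. Robinson, *The finite group velocity of quantum spin systems*, Commun. Math. Phys. 28 (1972).
21. A. Lucia, Á. Capel, *Quantum conditional relative entropy and quasi-factorization*, arXiv:2611.27769.
22. M. Nussbaum, A. Szkoła, *The Chernoff lower bound for symmetric quantum hypothesis testing*, Ann. Statist. 37 (2009).
23. D. Pérez-García, A. Pérez-Hernández, *Locality estimates for complex time evolution in 1D*, Commun. Math. Phys. 399 (2023).
24. G. L. Sewell, *KMS conditions and local thermodynamical stability of quantum lattice systems. II*, Commun. Math. Phys. 55 (1977).
25. T.-H. Yang, *Quantum data processing equality*, arXiv:2609.33815.
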